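# Diffusion Similarity Characterizes Transferability on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolutional networks with Laplace transform filters are known to transfer between graphs whose diffusion flows are approximately intertwined. We prove the converse for finite undirected graphs with bounded node features and arbitrary weights. If the pooled outputs of all networks of depth $O(1/\varepsilon)$ and bounded size agree closely enough, then one Markov map matches the features and intertwines the flows up to $\varepsilon$, in operator norm and at all times. We deduce a regularity lemma: every such graph is $\varepsilon$-similar to a coarse graph whose size depends only on $\varepsilon$ and the feature dimension. In the worst case this size must be at least doubly exponential in $1/\varepsilon$. On balanced directed graphs the converse fails for diffusion flows but holds for resolvents.

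## 1. Introduction

Transferability results say when a graph convolutional network (GCN) behaves alike on two graphs. Most assume that both graphs approximate a common limit object (Levie et al., 2019; Ruiz et al., 2020; Le & Jegelka, 2023). Koke et al. (2024) proposed an intrinsic condition instead. They call two graphs *unidirectionally similar* under a map $J$ if
$$\sup_{t\ge0}\|Je^{-tL}-e^{-t\tilde L}J\|\ll1. \tag{1}$$
They show that networks with Laplace transform filters then transfer, provided $J$ commutes with the non-linearity. Koke et al. (2026) prove further sufficient conditions in terms of heat kernels.

This leaves two questions. Is (1) **necessary** for transfer? And which graphs are similar to a **small** graph? Condition (1) looks very restrictive, since it concerns all signals and all times, whereas a network sees one signal and finitely many filters.

The closest earlier work concerns colour refinement. It fails to distinguish two graphs exactly when a doubly stochastic matrix intertwines their adjacency matrices (Tinhofer, 1986), and exactly when their tree counts agree (Dvořák, 2010; Dell et al., 2018). Building on Grebík & Rocha (2022), Böker (2021) and Böker et al. (2023) obtained approximate versions through the compactness of graphon space. These are informative for dense graphs. Amran et al. (2026) prove compactness and universality for sparse graphs as well, for one bounded propagation operator and a metric on iterated degree measures. Bounded-size approximations are also known in cut norm (Frieze & Kannan, 1999; Levie, 2023) and, by an observation of Alon, for local statistics of bounded-degree graphs (Lovász, 2012). These results do not give (1), which involves Laplacians of unbounded norm and all their time scales at once.

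**Contributions:** For undirected graphs with features in $[0,1]^F$, we show that (1), with a Markov map $J$ matching the features, is equivalent to uniform transferability of networks (Theorems 3.2 and 3.3). The commutation assumption is not needed. We then show that every such graph is similar to one of bounded size (Theorem 3.5), and that the bound is at least doubly exponential (Theorem 3.6). No assumption on density, degrees, spectrum or scale separation is made. For balanced directed graphs, we show that resolvents take the place of diffusion flows, and we identify exactly which graph functions resolvent networks approximate uniformly (Section 4).

## 2. Preliminaries

**Graphs with features:** A graph $G$ has a finite node set, node weights $\mu_u>0$ with $\sum_u\mu_u=1$, edge weights $w_{uv}\ge0$ and features $X_u\in[0,1]^F$. It is *undirected* if $w_{uv}=w_{vu}$, and *balanced* if $\sum_vw_{uv}=\sum_vw_{vu}$ for all $u$. Signals are real and form the space $\ell^2(G)$, with $\|Z\|^2=\sum_u\mu_u|Z_u|^2$. Pooling is $\Omega Z=\sum_u\mu_uZ_u$. We write
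$$(Lf)(u)=\mu_u^{-1}\sum_vw_{uv}\big(f(u)-f(v)\big),\qquad P_t=e^{-tL},\qquad R=(L+Id)^{-1}.$$
Objects on a second graph $\tilde G$ carry a tilde.

**Markov maps:** A linear map $J:\ell^2(G)\to\ell^2(\tilde G)$ is *Markov* if its entries are non-negative, $J\mathbb 1=\mathbb 1$ and $J^*\mathbb 1=\mathbb 1$. Such maps are contractions. On balanced graphs, $P_t$, $R$ and their adjoints are Markov. The numbers $\pi(u,v)=\tilde\mu_vJ_{vu}$ form a coupling of $\mu$ and $\tilde\mu$, and we set
$$e_J(Z,\tilde Z)=\Big(\sum_{u,v}\pi(u,v)\,|Z_u-\tilde Z_v|^2\Big)^{1/2}.$$
By Jensen's inequality, $e_J$ bounds $\|JZ-\tilde Z\|$, $\|Z-J^*\tilde Z\|$ and $|\Omega Z-\Omega\tilde Z|$. Composing couplings gives $e_{J'J}(Z,Z'')\le e_J(Z,Z')+e_{J'}(Z',Z'')$.

**Graph Convolutional Networks:** A Laplace transform filter is $\psi(L)=\int_{[0,\infty)}P_t\,d\hat\psi(t)$, where $\hat\psi$ is a signed measure. We normalize it to total variation at most one. On directed graphs we also allow $\psi(L^*)$, as in Koke & Cremers (2024). Given filters $T_i$, a $K$-layer network computes $\Phi(G)=X^K$ from $X^0=X$ by
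$$X^\ell=\rho\Big(\sum_iT_iX^{\ell-1}W_i^\ell+b^\ell\Big).$$
Here $\rho$ acts entrywise, is 1-Lipschitz and satisfies $\rho(0)=0$.

Let $\mathcal N(K,N)$ consist of the ReLU networks with at most $K$ layers in which the number of filters, the widths, and the absolute values of all weights and biases are at most $N$. The filters are otherwise unrestricted. The graph-level transfer error is
$$\Delta_{K,N}(G,\tilde G)=\sup_{\Phi\in\mathcal N(K,N)}|\Omega\Phi(G)-\Omega\Phi(\tilde G)|.$$

## 3. Transferability and Diffusion Similarity

Consider cycles on four and six nodes, with uniform node weights, equal jump rates and alternating features $0,1$. Let $(Jf)(v)$ be the mean of $f$ over the nodes carrying the same feature as $v$. This map intertwines the two flows exactly and matches the features. However, a Markov map commuting with ReLU must come from a weight-preserving map of node sets, and none exists here. We therefore admit all Markov maps.

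**Definition 3.1.** The *diffusion distance* between two graphs with features is
$$d(G,\tilde G)=\min_{J\text{ Markov}}\Big[e_J(X,\tilde X)+\sup_{t\ge0}\|JP_t-\tilde P_tJ\|\Big].$$

This is a pseudometric. The optimal identification $J$ may depend on the features.

**From Similarity to Transfer:** We first remove the commutation assumption (Appendix A).

**Theorem 3.2.** Let $G,\tilde G$ be balanced and let $J$ be Markov. Let $\Phi$ have $K$ layers, with $\sum_i\|W_i^\ell\|\le W$, $W\ge1$ and $|b^\ell|\le B$. Suppose that $\|JT_i-\tilde T_iJ\|\le\delta$ and $\|JT_i^*-\tilde T_i^*J\|\le\delta$ for all its filters. Then
$$e_J\big(\Phi(G),\Phi(\tilde G)\big)\le W^K\Big(e_J(X,\tilde X)+3K(\sqrt F+KB)\sqrt\delta\Big).$$

On undirected graphs, integration against $\hat\psi$ shows that $\delta=\sup_t\|JP_t-\tilde P_tJ\|$ works for every filter.

**From Transfer to Similarity:** Our first main result is the converse (Appendices B and C).

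**Theorem 3.3.** For all $K\ge2$ and $F$ there is $N=N(K,F)$ such that any two undirected graphs satisfy
$$\Delta_{K+1,N}(G,\tilde G)\le\frac1N\quad\Longrightarrow\quad d(G,\tilde G)\le\frac{16}K.$$
It suffices to assume the hypothesis for networks with exponential filters $P_t$, $t\ge0$. The number $N$ is bounded by $O(K)$ iterated exponentials of $F$.

**Corollary 3.4.** Let $G_n,\tilde G_n$ be undirected, with $F$ fixed. Then $d(G_n,\tilde G_n)\to0$ if and only if $\Delta_{K,N}(G_n,\tilde G_n)\to0$ for all $K,N$. In that case there are Markov maps $J_n$, independent of the network, with $\|J_n\Phi(G_n)-\Phi(\tilde G_n)\|\to0$ uniformly on each $\mathcal N(K,N)$.

The corollary follows at once from the two theorems. In particular, uniform transfer at graph level forces transfer at node level.

The proof of Theorem 3.3 is constructive. We observe each node through a random tree of diffusion steps, as in neighbour sampling (Hamilton et al., 2017), and redraw the node from its posterior. Averaging these resampling operators over the tree height yields a Markov operator that nearly commutes with the whole flow. This averaging is modelled on quasi-central approximate units (Arveson, 1977). The sampling estimate is Maurey's empirical method (Pisier, 1981).

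**Coarse-Graining Arbitrary Graphs:** A *coarse-graining* $\underline G$ of $G$ has the cells of a partition as its nodes. Node weights are summed and features are averaged over cells. The edge weights of $\underline G$ are symmetric and non-negative, but need not be sums of the original ones. Our second main result is a regularity lemma (Appendix D).

**Theorem 3.5.** For all $\varepsilon\in(0,1]$ and $F$ there is $N(\varepsilon,F)$ such that every undirected graph $G$ has a coarse-graining $\underline G$ with at most $N(\varepsilon,F)$ nodes and
$$d(G,\underline G)\le\varepsilon.$$
The number $N(\varepsilon,F)$ is bounded by $O(1/\varepsilon)$ iterated exponentials of $F$.

By Theorem 3.2, this one coarse graph serves all networks, with an error independent of their widths and filter time scales. The identification is the map constructed for Theorem 3.3, rather than the cell average.

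No such theorem holds for the bidirectional similarity of Koke et al. (2024). Any approximation of $P_t$ that factors through $N$ nodes has error at least $e^{-t\lambda_{N+1}(L)}$, which can be arbitrarily close to one.

The coarse graph must in general be large (Appendix E).

**Theorem 3.6.** Let $0<\varepsilon\le1/96$ and $k=\lfloor1/(96\varepsilon)\rfloor$. There is an undirected graph $G$ with $F=1$ such that every undirected $\tilde G$ with $d(G,\tilde G)\le\varepsilon$ has at least $\exp(2^{k-6})$ nodes.

## 4. Directed Graphs

On an undirected graph, the orbit $t\mapsto P_tf$ of a signal makes only boundedly many moves of a given size. Directed diffusion can transport a signal through arbitrarily many positions, and this breaks the converse. Both results below are proved in Appendix F.

**Proposition 4.1.** There are balanced graphs $G_m,\tilde G_m$ with $F=1$ such that $\Delta_{K,N}(G_m,\tilde G_m)\to0$ for all $K,N$, but $\liminf_m d(G_m,\tilde G_m)\ge1/12$.

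The equivalence is restored by passing to resolvents. Put
$$d_{\rm res}(G,\tilde G)=\min_{J\text{ Markov}}\Big[e_J(X,\tilde X)+\max\big\{\|JR-\tilde RJ\|,\ \|JR^*-\tilde R^*J\|\big\}\Big].$$
A *resolvent network* is a ReLU network with filters $Id,R,R^*$.

**Theorem 4.2.** Fix $F$ and consider the class of all balanced graphs.

1. For each $K\ge2$ there are one resolvent network $\Phi_K$ with $K+1$ layers and a number $\kappa_K>0$ such that $|\Omega\Phi_K(G)-\Omega\Phi_K(\tilde G)|\le\kappa_K$ implies $d_{\rm res}(G,\tilde G)\le16/K$.
2. A real function on this class is a uniform limit of models $g\circ\Omega\circ\Phi$, with $\Phi$ a resolvent network and $g$ a ReLU multilayer perceptron, if and only if it is uniformly continuous for $d_{\rm res}$.

Statement 2 also holds on the class of undirected graphs, where $\Phi$ may be allowed arbitrary Laplace transform filters.

## 5. Conclusion

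For undirected graphs with bounded features, diffusion similarity under a feature-matching Markov map is both necessary and sufficient for uniform transfer. Every such graph is similar to one of bounded size. For balanced directed graphs, the corresponding characterization uses resolvents. The true order of $N(\varepsilon,F)$ remains open: our lower bound is doubly exponential and our upper bound is of tower type. We do not claim that depth $O(1/\varepsilon)$ is optimal.

## A. Proof of Theorem 3.2

We may assume $\delta>0$. On $\ell^2(G)\oplus\ell^2(\tilde G)$ set
$$\Gamma=\begin{pmatrix}Id&-J^*\\-J&Id\end{pmatrix}\ge0,\qquad\mathbf T=T_i\oplus\tilde T_i,\qquad H=(\Gamma+\delta\, Id)^{1/2}.$$
For $\mathbf Z=(Z,\tilde Z)$ we have $e_J(Z,\tilde Z)=\|\Gamma^{1/2}\mathbf Z\|$. The hypothesis gives $\|[\Gamma,\mathbf T]\|\le\delta$. Since $H[H,\mathbf T]+[H,\mathbf T]H=[\Gamma,\mathbf T]$ and $H\ge\sqrt\delta\,Id$,
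$$\|[H,\mathbf T]\|=\Big\|\int_0^\infty e^{-sH}[\Gamma,\mathbf T]e^{-sH}ds\Big\|\le\tfrac12\sqrt\delta.$$
As $\mathbf T$ is a contraction,
$$\|\Gamma^{1/2}\mathbf{TZ}\|\le\|H\mathbf{TZ}\|\le\|H\mathbf Z\|+\tfrac12\sqrt\delta\|\mathbf Z\|\le\|\Gamma^{1/2}\mathbf Z\|+\tfrac32\sqrt\delta\|\mathbf Z\|.$$

By its definition, $e_J$ is unchanged by a common bias and is not increased by $\rho$. Right multiplication by $W_i^\ell$ increases it by a factor of at most $\|W_i^\ell\|$. Also $\|X^\ell\|,\|\tilde X^\ell\|\le W^\ell(\sqrt F+KB)$. Hence $e_\ell=e_J(X^\ell,\tilde X^\ell)$ satisfies
$$e_{\ell+1}\le We_\ell+3W^{\ell+1}(\sqrt F+KB)\sqrt\delta.$$
Iterating proves the theorem. □

## B. Constructing the Intertwiner

Let $\{T_s\}_{s\in\mathcal S}$ and $\{\tilde T_s\}_{s\in\mathcal S}$ be Markov operators on $G$ and $\tilde G$. Assume that $T_0$ and $\tilde T_0$ are the identities and that $\{T_s\}$ is closed under adjoints.

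**Tree functions:** The *leaves* are the functions $x_a=(1+X_{:a})/3$ and $1-x_a$, for $a\le F$. They take values in $[\frac13,\frac23]$. A tree function of height $0$ is a product of leaves. A tree function of height $j+1$ is a product $\prod_iT_{s_i}f_i$, where each $f_i$ has height $j$. Its *size* is the number of occurrences of leaves and operators. Tree functions take values in $[0,1]$. We write $\tilde f$ for the same expression evaluated on $\tilde G$.

**Samples:** Fix $K\ge2$, $\eta=K^{-2}$, $r=FK^4$, and finite sets $\mathcal S_0,\dots,\mathcal S_{K-1}\subseteq\mathcal S$ containing $0$. Define random bit strings as follows, with all draws independent.

- A sample $Y_0$ from a node $u$ consists of $r$ Bernoulli$(x_a(u))$ bits for each $a\le F$.
- A sample $Y_{j+1}$ from $u$ consists of $r$ blocks for each $s\in\mathcal S_j$. To generate a block, draw $u'$ from row $u$ of $T_s$ and record a sample $Y_j$ from $u'$.

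Thus $Y_j$ has $n_j$ bits, where $n_0=rF$ and $n_{j+1}=r|\mathcal S_j|n_j$. Its likelihood $p_j(y|\cdot)$ is a tree function of height $j$ and size at most $(j+1)n_j$. It is bounded below by $3^{-n_j}$.

Let $u\sim\mu$, so that $Y_j$ has law $\nu_j(y)=\Omega\, p_j(y|\cdot)$. Define the Markov map
$$S_j:\ell^2(\nu_j)\to\ell^2(G),\qquad(S_jh)(u)=\mathbb E[h(Y_j)\mid u].$$

**Proposition B.1.** Assume the following.

- (i) For all $j<K$ and $s\in\mathcal S$, some $s'\in\mathcal S_j$ satisfies both $\|(T_s-T_{s'})S_j\|\le\eta$ and $\|(\tilde T_s-\tilde T_{s'})\tilde S_j\|\le\eta$.
- (ii) For all $y$, $|\nu_K(y)-\tilde\nu_K(y)|\le\eta^26^{-n_K}$.

Then some Markov map $J$ satisfies $e_J(X,\tilde X)+\sup_s\|JT_s-\tilde T_sJ\|\le16/K$.

*Proof.* **Step 1: Resampling.** The operator $Q_j=S_jS_j^*$ is Markov. Its coupling consists of two conditionally independent draws of the node given $Y_j$. Since $S_j^*f=\mathbb E[f(u)\mid Y_j]$,
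$$\langle f,(Id-Q_j)f\rangle=\min_h\mathbb E|f(u)-h(Y_j)|^2. \tag{2}$$
The first block of $Y_{j+1}$ with $s=0$ is a sample $Y_j$ from $u$ itself. Hence (2) gives $0\le Q_j\le Q_{j+1}\le Id$.

For $s\in\mathcal S_j$ and $h\in\ell^2(\nu_j)$, let $\bar h_s(Y_{j+1})$ be the mean of $h$ over the $r$ blocks with index $s$. Given $u$, the summands are independent with mean $T_sS_jh(u)$. Each block has unconditional law $\nu_j$, because $T_s$ preserves $\mu$. Therefore
$$\mathbb E|T_sS_jh(u)-\bar h_s(Y_{j+1})|^2\le\|h\|^2/r\le\eta^2\|h\|^2. \tag{3}$$
We have $\|AS_j\|=\|AQ_j^{1/2}\|$ for any operator $A$. Combining (2), (3) and (i) gives
$$\|(Id-Q_{j+1})^{1/2}\,T_s\,Q_j^{1/2}\|\le2\eta\qquad(s\in\mathcal S,\ j<K). \tag{4}$$

**Step 2: Averaging over heights.** Put $Q=\frac1K\sum_{j<K}Q_j$. Let $D_0=Q_0$, $D_j=Q_j-Q_{j-1}$ for $0<j<K$, and $D_K=Id-Q_{K-1}$. These operators are positive semidefinite, they sum to $Id$, and $Q=\sum_j(1-j/K)D_j$. For $T=T_s$ we obtain
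$$TQ-QT=\sum_{i,j=0}^K\frac{i-j}K\,D_iTD_j.$$
If $i\ge j+2$, then $D_i\le Id-Q_{j+1}$ and $D_j\le Q_j$. So (4) gives $\|D_i^{1/2}TD_j^{1/2}\|\le2\eta$. Applying this to $T^*$ gives the same bound for $j\ge i+2$.

The map $f\mapsto(D_j^{1/2}f)_j$ is an isometry. Hence, for each $k$,
$$\Big\|\sum_{i-j=k}D_iTD_j\Big\|\le\max_{i-j=k}\|D_i^{1/2}TD_j^{1/2}\|.$$
For $|k|=1$ the right side is at most one. Summing over $k$,
$$\|TQ-QT\|\le\frac2K+2\sum_{k=2}^K\frac kK\,2\eta\le\frac5K. \tag{5}$$

**Step 3: Coupling the graphs.** Write $n=n_K$. By (ii), we can couple $Y_K$ and $\tilde Y_K$ so that they differ with probability $\tau\le\eta^23^{-n}$. Draw $u$ and $v$ from their respective posteriors, and put $(J_0f)(v)=\mathbb E[f(u)\mid v]$. This map is Markov. Assumption (ii) also gives $\tilde\nu_K\le2\nu_K$, and so $\tilde\nu_{K-1}\le2\nu_{K-1}$.

Write $S=S_{K-1}$ and let $h$ have norm at most one in $\ell^2(\nu_{K-1})$. Then $\|h\|_\infty\le3^{n/2}$, and $h$ has norm at most $\sqrt2$ in $\ell^2(\tilde\nu_{K-1})$. For $s\in\mathcal S_{K-1}$, applying (3) on both graphs yields
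$$e_{J_0}(T_sSh,\tilde T_s\tilde Sh)\le\eta+2\|h\|_\infty\sqrt\tau+\sqrt2\eta\le(3+\sqrt2)\eta.$$
By (i), $\|J_0T_sSh-\tilde T_s\tilde Sh\|\le7\eta$ for all $s\in\mathcal S$. Combining this with the case $s=0$ gives $\|(J_0T_s-\tilde T_sJ_0)S\|\le14\eta$. Since $Q^2\le Q\le SS^*$, the same bound holds with $Q$ in place of $S$.

Set $J=J_0Q$. By (5),
$$\|JT_s-\tilde T_sJ\|\le\|QT_s-T_sQ\|+\|(J_0T_s-\tilde T_sJ_0)Q\|\le\frac5K+14\eta.$$

**Step 4: Matching the features.** Each $Y_j$ contains a sample $Y_0$ from its root. Three times its empirical bit frequencies, minus one, estimates $X_u$ with mean square error at most $9F/(4r)=(\frac32\eta)^2$. Hence $e_{Q_j}(X,X)\le3\eta$ for all $j$, and so $e_Q(X,X)\le3\eta$.

Splitting according to whether $Y_K=\tilde Y_K$ gives $e_{J_0}(X,\tilde X)\le3\eta+\sqrt{F\tau}\le4\eta$. Thus $e_J(X,\tilde X)\le7\eta$. The total is at most $5/K+21/K^2\le16/K$. □

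## C. Proof of Theorem 3.3

Here the graphs are undirected and $T_t=P_t$. Let $P_\infty$ be the projection onto $\ker L$. For any positive semidefinite generator and $0\le s\le t\le t'\le\infty$, the spectral theorem gives
$$\|(P_s-P_t)f\|^2\le\langle f,(P_s-P_{t'})f\rangle. \tag{6}$$

**Lemma C.1.** Let $f_1,\dots,f_m$ be signals of norm at most one, each on some undirected graph. Let $\varphi(t)=\sum_k\langle f_k,P_tf_k\rangle$ and $\theta>0$. There are times $0=t_0<\dots<t_M<\infty$, with $1\le M\le m/\theta^2+1$, such that $\varphi$ drops by at most $\theta^2$ on each $[t_i,t_{i+1}]$ and on $[t_M,\infty]$. In particular, for every $t$ some $t_i$ satisfies $\sum_k\|(P_t-P_{t_i})f_k\|^2\le\theta^2$.

*Proof.* The function $\varphi$ is continuous and non-increasing, with values in $[0,m]$. Select a new time whenever it has dropped by $\theta^2$. If this never happens, take $t_1=1$. The last claim follows from (6). □

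**Proposition C.2.** For $K\ge2$ and $F$ there are $n$ and $\kappa>0$ with the following property. If $G,\tilde G$ are undirected and $|\Omega f-\Omega\tilde f|\le\kappa$ for all tree functions of height $K$ and size at most $n$, then $d(G,\tilde G)\le16/K$. Both $n$ and $1/\kappa$ are bounded by $O(K)$ iterated exponentials of $F$.

*Proof.* The maps $S_j,\tilde S_j$ depend only on $\mathcal S_0,\dots,\mathcal S_{j-1}$, so we can choose these sets recursively. Apply Lemma C.1, with $\theta=\eta$, to the $2^{n_j+1}$ images of orthonormal bases under $S_j$ and $\tilde S_j$. Let $\mathcal S_j$ be the resulting set of times. The Hilbert–Schmidt norm dominates the operator norm, so (i) holds. Moreover,
$$n_{j+1}\le r\,(2^{n_j+1}K^4+2)\,n_j.$$
Hence $n_K\le\bar n$ for some $\bar n=\bar n(K,F)$ of the stated growth. With $n=(K+1)\bar n$ and $\kappa=\eta^26^{-\bar n}$, the hypothesis implies (ii). Proposition B.1 applies. □

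**Lemma C.3.** Let $f$ be a tree function of height $K$ and size at most $n$, built from any Markov filters, and let $\theta\in(0,1)$. There are a ReLU network $\Phi$ with $K+1$ layers and a vector $a$ such that $\|\Phi(G)a-f\|_\infty\le\theta$ on every graph. The network uses only the identity and the filters in $f$. Its widths, weights and biases, and $|a|$, are bounded by a fixed number of iterated exponentials of $nF/\theta$.

*Proof.* We use the polarization identity
$$z_1\cdots z_k=\frac1{2^kk!}\sum_{\epsilon\in\{\pm1\}^k}\epsilon_1\cdots\epsilon_k\Big(\sum_i\epsilon_iz_i\Big)^k.$$
Replace each $k$-th power by a piecewise linear interpolant. This approximates products on $[-1,2]^k$, $k\le n$, by linear combinations of ReLU units.

Layer $j+1$ holds the units for the products of height $j$. Their linear combinations are absorbed into the next layer's weights, or into $a$. Markov filters do not increase the supremum norm, and each product is $n2^n$-Lipschitz in that norm. So accuracy $\theta(n2^{n+1})^{-K-1}$ per product suffices. Since $K\le n$, the bounds follow. □

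*Proof of Theorem 3.3.* Take $n,\kappa$ from Proposition C.2 and apply Lemma C.3 with $\theta=\kappa/3$. Choose $N$ so that all resulting networks lie in $\mathcal N(K+1,N)$ and $|a|/N\le\kappa/3$. The hypothesis then gives $|\Omega f-\Omega\tilde f|\le2\theta+|a|/N\le\kappa$. □

## D. Proof of Theorem 3.5

For a partition, $J^\downarrow$ takes cell averages and $J^\uparrow$ extends by constants. The orthogonal projection $J^\uparrow J^\downarrow$ is denoted by $E$.

**Lemma D.1.** Let $G$ be undirected, let $\mathcal F$ be a set of $m\ge1$ signals with values in $[0,1]$, and let $\zeta\in(0,1)$. There is a coarse-graining $\underline G$ with
$$\sup_{t\ge0}\|J^\uparrow\underline P_tJ^\downarrow f-P_tf\|\le\zeta\qquad(f\in\mathcal F).$$
Its number of nodes is at most triply exponential in a polynomial of $m/\zeta$.

At each scale we project a transition operator onto a partition, as in Markov state models (Sarich et al., 2010). The partitions come from an energy increment (Frieze & Kannan, 1999). To combine the scales in one Laplacian, we modify the operators so that they commute.

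*Proof.* Put $\theta=\zeta/5$ and take times $t_0,\dots,t_M$ for $\mathcal F$ from Lemma C.1.

**Step 1: Grouping the times.** Let $q_0=\lceil7Mm/\theta^2\rceil$ and $q_{i+1}=q_i^{70M}$. One of the $M$ intervals $(q_i,q_{i+1}]$, $0\le i<M$, contains none of the $M-1$ ratios of consecutive positive times. For this $i$, put $q=q_i^M$.

Cut the list $t_1,\dots,t_M$ at every ratio exceeding $q^{70}$. Number the resulting groups $c=1,\dots,p$, starting with the largest times. Let $qh_c$ be the smallest time in group $c$. Then
$$t/h_c\in[q,q^2]\ \text{ for all $t$ in group }c,\qquad h_{c+1}\le q^{-70}h_c.$$
Write $T_c=P_{h_c}$ and $\gamma=q^{-4}$.

**Step 2: Nested partitions.** To *split by* a signal $g$ is to refine a partition by the level sets of $\lfloor2g/\gamma^2+\omega\rfloor$, for a shift $\omega\in[0,1)$. Afterwards $\|g-Eg\|_\infty\le\gamma^2/2$, and this persists under further refinement.

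Obtain $\mathcal P_0$ from the trivial partition by splitting by all $P_\infty f$, $f\in\mathcal F$. Its cells are unions of connected components. Obtain $\mathcal P_c$ from $\mathcal P_{c-1}$ in two phases.

1. Split by $T_c^kf$ for all $f\in\mathcal F$ and $1\le k\le q^3$.
2. While some $f\in\mathcal F$ has $\|T_c(f-Ef)\|>\gamma$, split by $g=T_c^2(f-Ef)$.

In phase 2, the new projection $E'$ satisfies
$$\langle E'f-Ef,g\rangle=\langle f-Ef,E'g\rangle\ge\gamma^2-\gamma^2/2.$$
So $\sum_f\|Ef\|^2\le m$ grows by at least $\gamma^4/4$, and the phase ends within $4mq^{16}$ steps.

Finally, split $\mathcal P_p$ by each $f\in\mathcal F$ to get $\mathcal P$. In total there are at most $q^{17}$ splittings, each by a signal with values in $[-1,1]$. Hence $|\mathcal P|\le q^{9q^{17}}$, which has the stated order.

We choose the shifts as follows. Each $g$ used at a stage $1\le c<p$ has the form $T_cg'$ with $\|g'\|\le1$. Let $(u,u')$ be one step of $T_{c+1}$ started from $\mu$. Then
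$$\mathbb E|g(u)-g(u')|^2=2\langle g,(Id-T_{c+1})g\rangle\le2h_{c+1}\sup_{\lambda\ge0}\lambda e^{-2h_c\lambda}\le q^{-70}.$$
A uniformly random shift therefore separates $u$ from $u'$ with probability at most $2\gamma^{-2}q^{-35}=2q^{-27}$. Fix a shift that achieves this bound. All other shifts are arbitrary.

For any partition, the separation probability under $P_h$ is $\sum_C\langle\mathbb 1_C,(Id-P_h)\mathbb 1_C\rangle$, which is non-decreasing in $h$. So the bound also holds at all later stages. By a union bound, one step of $T_c$ started from $\mu$ leaves its $\mathcal P_{c-1}$-cell with probability at most $2q^{-10}$.

**Step 3: The generator.** Form $T'_c$ from $T_c$ by moving all entries between different $\mathcal P_{c-1}$-cells to the diagonal of their row. It is self-adjoint and Markov. For $g$ with values in $[0,1]$, the quantity $|(T_c-T_c')g(u)|$ is at most the probability of leaving the cell from $u$. Hence $\|(T_c-T'_c)g\|\le(2q^{-10})^{1/2}\le\gamma$.

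Let $E_c$ be the projection belonging to $\mathcal P_c$, and set
$$U_c=E_cT'_cE_c,\qquad\Lambda=\sum_{c=1}^p\frac{Id-U_c}{h_c}\ge0.$$
Each $U_c$ is self-adjoint and Markov. It fixes the range of $E_{c-1}$ pointwise and maps into the range of $E_c$. Thus $U_{c'}U_c=U_c=U_cU_{c'}$ for $c<c'$, and
$$e^{-t\Lambda}=\prod_ce^{-(t/h_c)(Id-U_c)}. \tag{7}$$

**Step 4: The selected times.** Let $f\in\mathcal F$ and $g=T_c^kf$ with $0\le k<q^3$. Each of
$$\|(T_c'-T_c)E_cg\|,\qquad\|T_c(E_cg-g)\|,\qquad\|(E_c-Id)T_cg\|$$
is at most $\gamma$. For the middle term with $k=0$, this is the stopping rule of phase 2. So $\|U_cg-T_cg\|\le3\gamma$, and telescoping gives $\|U_c^kf-T_c^kf\|\le3k\gamma$ for $k\le q^3$.

Let $t$ lie in group $c$ and put $s=t/h_c$. Averaging over a Poisson variable $k$ of mean $s$ gives
$$\|e^{-s(Id-U_c)}f-e^{-s(Id-T_c)}f\|\le3s\gamma+s/q^3\le2/q.$$
Furthermore,
$$\|e^{-s(Id-T_c)}-P_t\|\le\sup_{x\ge0}\big(e^{-s(1-e^{-x})}-e^{-sx}\big)\le2/s\le2/q.$$
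Indeed, the difference is at most $\frac12sx^2e^{-sx/2}$ for $x\le1$, and at most $e^{-s/2}$ for $x>1$.

It remains to treat the other factors of (7). Those with $c'<c$ are each within $2q^{-68}$ of $Id$, and together contribute at most $1/q$. Those with $c'>c$ fix $e^{-s(Id-U_c)}f-e^{-s}f$, which lies in the range of $E_c$. They contribute at most $2e^{-s}\le1/q$. Hence
$$\|e^{-t_i\Lambda}f-P_{t_i}f\|\le6/q\le\theta^2\qquad(0\le i\le M). \tag{8}$$

**Step 5: All times.** Let $t\in[t_i,t_{i+1}]$. By (8), $\langle f,(e^{-t_i\Lambda}-e^{-t_{i+1}\Lambda})f\rangle\le3\theta^2$. Applying (6) to both semigroups gives
$$\|e^{-t\Lambda}f-P_tf\|\le\sqrt3\theta+\theta^2+\theta\le4\theta.$$
For $t\ge t_M$, note that both semigroups are contractions fixing $g=E_0P_\infty f$, and that $\|P_{t_M}f-g\|\le\theta+\gamma$. The error is then at most $\theta^2+2(\theta+\gamma)\le4\theta$.

Give distinct cells $C,D$ of $\mathcal P$ the edge weight
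$$\underline w_{CD}=\sum_ch_c^{-1}\langle\mathbb 1_C,U_c\mathbb 1_D\rangle.$$
The resulting Laplacian satisfies $J^\uparrow\underline L=\Lambda J^\uparrow$. Therefore $J^\uparrow\underline P_tJ^\downarrow f=e^{-t\Lambda}Ef$. Since $\|Ef-f\|\le\theta$, the total error is at most $5\theta=\zeta$. □

*Proof of Theorem 3.5.* Let $K=\lceil16/\varepsilon\rceil$, take $n,\kappa$ from Proposition C.2, and put $\zeta=\kappa/(3n)$.

We first find a small $\zeta$-net for all tree functions on $G$ of size at most $n$. Ignoring the times, there are at most $(2F+3)^{2n}$ such expressions. In a given expression, work from the leaves upwards. Round each time using Lemma C.1, applied to the already rounded argument with $\theta=\zeta/n$. Errors add, since $P_t$ is a contraction and all factors lie in $[0,1]$. This gives a net $\mathcal F$ with
$$|\mathcal F|\le(2F+3)^{2n}(n^2/\zeta^2+2)^n.$$

Apply Lemma D.1 to $\mathcal F$. Every tree function $f$ of size at most $n$ then satisfies $\sup_t\|J^\uparrow\underline P_tJ^\downarrow f-P_tf\|\le3\zeta$.

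Let $\underline f$ be the same expression evaluated on $\underline G$. We claim that $\|J^\uparrow\underline f-f\|\le3\zeta\cdot\operatorname{size}(f)$. For leaves this is the case $t=0$. Products add errors, since $J^\uparrow$ is multiplicative. For an operator, $J^\downarrow J^\uparrow=Id$ gives
$$\|J^\uparrow\underline P_t\underline f-P_tf\|\le\|J^\uparrow\underline P_tJ^\downarrow(J^\uparrow\underline f-f)\|+3\zeta\le\|J^\uparrow\underline f-f\|+3\zeta.$$
This proves the claim. Thus $|\Omega\underline f-\Omega f|\le\kappa$, and Proposition C.2 yields $d(G,\underline G)\le\varepsilon$. The construction adds only a fixed number of exponentials to $n/\kappa$. □

## E. Proof of Theorem 3.6

Let $n=2^k$ and $\Theta=4/\varepsilon^2$. Let $G$ be the cube $\{\pm1\}^n$ with uniform node weights, where coordinate $z_i$ flips at rate $\Theta^i/2$. Then $Lz_i=\Theta^iz_i$. Put $g=n^{-1/2}\sum_iz_i$ and $X=\mathbb 1_{g>0}$.

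Suppose that $\tilde G$ is undirected with $N$ nodes and that $J$ witnesses $d(G,\tilde G)\le\varepsilon$. We study the matrix $A_{ij}=\langle Jz_i,Jz_j\rangle$, which has norm at most one.

**The entries have a large sum.** Since $\mathbb Eg^2=1$ and $\mathbb Eg^4\le3$, Hölder's inequality gives $\mathbb E|g|\ge1/\sqrt3$. Therefore
$$\|Jg\|\ge\langle g,J^*\tilde X\rangle\ge\langle g,X\rangle-\varepsilon\ge\frac1{2\sqrt3}-\varepsilon\ge\frac14.$$
So $\frac1n\sum_{i,j}A_{ij}\ge1/16$.

**The trace is small.** Let $(z,v)$ follow the coupling of $J$, and put $a_v=\mathbb E[z\mid v]$. Then $\operatorname{tr}A=\mathbb E|a_v|^2=\mathbb E\langle a_v,z\rangle$. Jensen's inequality and $\cosh x\le e^{x^2/2}$ give
$$e^{\operatorname{tr}A/2}\le\mathbb E\,e^{\langle a_v,z\rangle-|a_v|^2/2}\le\sum_{v'}\mathbb E\,e^{\langle a_{v'},z\rangle-|a_{v'}|^2/2}\le N.$$

**Off-diagonal blocks are small.** Both flows are self-adjoint, so $\|[J^*J,P_t]\|\le2\varepsilon$. Compressing to the span of the $z_i$ gives $\|[A,\operatorname{diag}(e^{-t\Theta^i})]\|\le2\varepsilon$. At $t=\Theta^{-j-1/2}$, this diagonal matrix is within $\varepsilon/2$ of the projection onto the first $j$ coordinates. Hence the block of $A$ with rows $\le j$ and columns $>j$ has norm at most $3\varepsilon$.

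Now decompose $A$ dyadically, as in Kwapień & Pełczyński (1970). It is the sum of its diagonal and $k$ block-diagonal matrices, whose blocks connect the two halves of a dyadic interval. Each of these $k$ matrices has norm at most $3\varepsilon$. Thus
$$\frac1{16}\le3\varepsilon k+\frac{\operatorname{tr}A}n\le\frac1{32}+\frac{2\ln N}{2^k},$$
and $\ln N\ge2^{k-6}$. □

## F. Proofs for Directed Graphs

### F.1. Proof of Proposition 4.1

We use Gaussian concentration (Boucheron et al., 2013): a $\lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\theta$ with probability at most $2e^{-\theta^2/(2\lambda^2)}$.

Let $n=m^3$. Both graphs are the directed cycle $\mathbb Z_n$ with uniform node weights and $L=Id-\sigma$, where $(\sigma f)(u)=f(u+1)$. Divide the cycle into $m$ arcs of length $m^2$. On each arc, let $X$ be the standard normal distribution function evaluated at an independent standard Gaussian. Let $\tilde X$ be an independent copy. The values are uniform on $[0,1]$, and $X\in\ell^2(G)$ is an $m^{-1/2}$-Lipschitz function of the Gaussians.

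**Networks agree.** Fix $K,N,\theta$, and let the constants $C,c>0$ depend only on these. We have $\|P_s-P_t\|\le2|s-t|$ and $\|P_t-P_\infty\|\le e^{-8t/n^2}$. So $\{P_t\}$ has nets of size $O(n^2)$ at any fixed accuracy.

Each filter $\psi(L)$ is the mean of a random operator $\xi P_t$ with $\xi\in\{0,\pm1\}$. These operators are diagonal in the Fourier basis. By Hoeffding's inequality and a union bound over the $n$ frequencies, some average of $O(\log n)$ of them approximates the filter to any fixed accuracy. The same holds for $\psi(L^*)$.

Network outputs are Lipschitz in the filters, weights and input, uniformly on $\mathcal N(K,N)$. Hence this class has a $\theta$-net, uniform over inputs, of size $\exp(C\log^2n)$. For each network in the net, the two pooled outputs have the same mean. They differ by more than $\theta$ with probability at most $Ce^{-cm}$. By the Borel–Cantelli lemma, almost surely $\Delta_{K,N}\to0$ for all $K,N$.

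**The graphs are far apart.** The same concentration bound shows that, almost surely,
$$\|\tilde X\|^2\to\tfrac13,\qquad\max_k\langle\sigma^kX,\tilde X\rangle\to\tfrac14.$$
Fix an outcome with all these properties.

We have $P_t=\mathbb E\,\sigma^k$ for $k$ Poisson with mean $t$, and $\|\sigma^kX-\sigma^{k'}X\|^2\le|k-k'|/m^2$. So $\|P_tX-\sigma^tX\|\le m^{-1/4}$ for integers $0\le t<n$, and likewise for $\tilde X$. If $J$ attains $d=d(G_m,\tilde G_m)$, then $\|J\sigma^tX-\sigma^t\tilde X\|\le d+2m^{-1/4}$. Hence
$$\langle J\sigma^tX,\sigma^t\tilde X\rangle\ge\tfrac13-d-o(1).$$
The average of the left side over $t$ is $\sum_{u,v}\pi(u,v)\langle\sigma^{u-v}X,\tilde X\rangle\le\frac14+o(1)$. Thus $d\ge\frac1{12}-o(1)$. □

### F.2. Proof of Theorem 4.2

Apply Proposition B.1 to the family $\{Id,R,R^*\}$, with $\mathcal S_j=\mathcal S$ for all $j$. Condition (i) is then trivial. Condition (ii) concerns finitely many tree functions that do not depend on the graphs. Approximate them by Lemma C.3 to one third of the tolerance in (ii), and run the networks in parallel. This gives $\Phi_K$ and $\kappa_K$, proving statement 1.

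For statement 2, Theorem 3.2 shows that every model $g\circ\Omega\circ\Phi$ is uniformly continuous for $d_{\rm res}$. Uniform limits inherit this property.

Conversely, let $f$ be uniformly continuous and let $\varepsilon>0$. Choose $K$ so that $d_{\rm res}\le16/K$ forces values of $f$ to differ by at most $\varepsilon$. The set of all vectors $\Omega\Phi_K(G)$ is bounded. Cover its closure by finitely many open balls of radius $\kappa_K$ with centres $\Omega\Phi_K(G_i)$. Let $\chi_i$ be a subordinate continuous partition of unity, and put $g=\sum_if(G_i)\chi_i$. Statement 1 gives $|g(\Omega\Phi_K(G))-f(G)|\le\varepsilon$ for all $G$. Continuous functions on compact subsets of Euclidean space are uniform limits of ReLU perceptrons (Leshno et al., 1993), so $g$ may be replaced by one.

The same argument applies to the class of undirected graphs. There, each Laplace transform filter is a continuous function of $1/(1+\lambda)\in[0,1]$. By the Weierstrass theorem it is approximated by polynomials in $R$, uniformly over all graphs. Since $\|JR^k-\tilde R^kJ\|\le k\|JR-\tilde RJ\|$, its intertwining error tends to zero uniformly as $d_{\rm res}\to0$. Theorem 3.2 then gives uniform continuity for these networks as well. □
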